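# WHICH GEOMETRIES ALLOW THE ESTIMATION OF A PROBABILITY DENSITY? A ZERO–ONE LAW ON HOMOGENEOUS MANIFOLDS

Claude

*Autonomous unpublished manuscript*

Given an i.i.d. sample on a manifold, we ask under which groups an estimator of its density can be equivariant. Let the manifold be closed and let the group contain a transitive connected Lie group of isometries; its other elements need only be measurable bijections that preserve null sets. We prove that there are just two possibilities. In the first, some smooth density stays at least a fixed $L_1$ distance from every equivariant estimate, almost surely and for every sample size. In the second, the group lies in a finite-dimensional Lie group of diffeomorphisms, and an equivariant Fourier estimator attains the minimax $L_1$ rate on all Sobolev balls of densities bounded away from zero. On a sphere of dimension at least two, a group containing the rotations is of the second kind exactly when it is contained in the Möbius group or in the projective group. Under a nonvanishing condition on the estimator, we obtain the corresponding classification on Euclidean space of dimension at least two, and a criterion for consistency valid for every group on every manifold.

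*Key words and phrases.* Nonparametric density estimation, equivariance, homogeneous manifolds, Fourier expansions, locally compact groups, Möbius and projective transformations.

**1. Introduction.** The problem of estimating a density on a manifold can be stated without any geometry. Absolute continuity and the $L_1$ distance are preserved by every change of coordinates, which is one reason for the point of view of Devroye and Györfi (1985). The known solutions, however, do use geometry. Hendriks (1990) equipped the manifold with a Riemannian metric and expanded the density in eigenfunctions of the Laplace–Beltrami operator. He obtained the classical $L_2$ rate on every closed manifold, with an estimator that commutes with all isometries.

That theory has been developed in many directions. Kernel estimators are treated in Pelletier (2005), needlets in Baldi, Kerkyacharian, Marinucci and Picard (2009), and general heat kernel settings in Cleanthous, Georgiadis, Kerkyacharian, Petrushev and Picard (2020). Berenfeld and Hoffmann (2021) allow the manifold to be an unknown submanifold of Euclidean space. Klopp and Noskov (2026) construct a shrinkage estimator that is equivariant under isometries. In all this work a metric is supplied in advance.

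In this paper we ask whether it has to be. Would a conformal structure do, or a connection, or a volume form? An estimator that uses only a given structure must commute with the automorphisms of that structure. So the question is which groups admit a consistent equivariant estimator.

Invariance is an old principle of statistics; see Pitman (1939), Kiefer (1957) and Eaton (1989). Chentsov (1982) required it under all measurable changes of the sample space, and Wertz (1976) studied invariant density estimators for a prescribed group. Parametric families invariant under Möbius and projective transformations are studied in McCullagh (1996) and Tyler (1987). A different question, treated in Tahmasebi and Jegelka (2023), is what is gained when the density itself is invariant. We make no such assumption, and we know of no earlier characterization of the groups under which equivariant density estimation is possible.

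For groups containing a transitive connected Lie group of isometries of a closed manifold, the answer is a zero–one law. Suppose that equivariant estimates can come arbitrarily close to each smooth positive density, if only with positive probability. Then the group is forced to be smooth and finite-dimensional, and with positive probability finitely many observations determine a Riemannian metric equivariantly. Hendriks's estimator, computed in metrics selected by the data, then attains the optimal rate for densities bounded away from zero. In this sense a Riemannian metric is implicit in every consistent equivariant estimator.

Several tools are borrowed. The proof of local compactness is modelled on the Steinhaus–Weil argument, and the passage to Lie groups rests on the solution of Hilbert's fifth problem. One step uses the bagging of Breiman (1996). The construction averages over equivariant weights on the group, as in Pitman (1939) and in the frame averaging of Puny et al. (2022), and it ends with the selection rule of Yatracos (1985).

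The results are formulated in Section 2. The restrictions that an estimator imposes on its group are derived in Section 3, and the estimators are constructed in Section 4. Section 5 relates our criterion to the Haar prior. The Appendix states the theorems that we quote.

**2. Main results.** Let $\mathbf M$ be a connected smooth manifold of dimension $m$, without boundary. Let $\mu$ be a probability measure with a smooth positive density in every chart. When $\mathbf M$ is a closed Riemannian manifold, $\mu$ is the normalized volume. Densities and the spaces $L_p$ refer to $\mu$, and $P_f^N$ is the law of $N$ independent observations with density $f$.

2.1. *Preliminaries.* A *transformation* is a Borel bijection of $\mathbf M$ which, together with its inverse, preserves null sets. Transformations that agree almost everywhere are identified, and $\mathfrak A$ denotes the resulting group. If $Y$ has density $f$, then $gY$ has density

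$$gf=(f\circ g^{-1})\,\rho_g,\qquad \rho_g=d(g_*\mu)/d\mu .$$

This formula defines an isometric linear action on $L_1$. We write $g_n\to g$ if $g_nf\to gf$ for all $f\in L_1$, which makes $\mathfrak A$ a Polish group. Throughout, $G$ is an arbitrary subgroup and $\bar G$ is its closure. It acts on $\mathbf M^N$ coordinatewise.

A *statistic* of size $N$ is a measurable map $\varphi:\mathbf M^N\to L_1$. It is *equivariant* if, for each $g\in G$,

$$\varphi(gy)=g\varphi(y)\quad\text{for almost every }y.\tag{2.1}$$

It is *nonvanishing* if, for a nonnull set of $y$, the function $\varphi(y)$ is different from zero almost everywhere.

An *estimator* is a sequence of statistics $\hat f_N$ of size $N$. It is *consistent at $f$* if $\|\hat f_N-f\|_1\to0$ in $P_f^N$-probability. It is nonvanishing if one of its terms is. Gaussian kernel estimators are nonvanishing, and so is any estimator with finite Kullback–Leibler risk at a positive density.

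DEFINITION. The group $G$ is *obstructed* if there are a smooth positive density $f$ and $\varepsilon>0$ such that every equivariant statistic $\varphi$, of any size, satisfies $\|\varphi-f\|_1>\varepsilon$ almost surely.

DEFINITION. A nonnull Borel set $A\subset\mathbf M^k$ is an *anchor* for $G$ if its return set

$$R(A)=\{g\in G:\ \mu^k(A\cap gA)>0\}$$

is relatively compact in $\mathfrak A$. The anchor is *full* if countably many translates $gA$ cover almost all of $\mathbf M^k$.

Informally, an anchor says that $k$ points can pin down a transformation up to a compact set, as three points do for a Möbius transformation.

On a closed Riemannian manifold, let $\phi_j$ be real orthonormal eigenfunctions of the Laplace–Beltrami operator, with eigenvalues $\lambda_j$. Put $\|f\|_s^2=\sum\lambda_j^s\langle f,\phi_j\rangle^2$. Let $\mathcal F(s,L,c)$ be the set of densities with $\|f\|_s\le L$ and $f\ge c$. The Fourier estimator based on $z_1,\dots,z_n$ is

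$$f_T^*(x)=\frac1n\sum_{i=1}^n\sum_{\lambda_j<T}\phi_j(x)\phi_j(z_i).$$

By Hendriks (1990), Sections 4.1–4.3, there is a constant $C_{\mathbf M}$ such that for $T\ge1$ and $s>0$,

$$\mathbf E\|f_T^*-f\|_2^2\le C_{\mathbf M}\,T^{m/2}/n+\|f\|_s^2\,T^{-s}.\tag{2.2}$$

2.2. *Density estimation.* Our main result is the following.

THEOREM 2.1 (Zero–one law). *Let $\mathbf M$ be a closed Riemannian manifold. Suppose that $G$ contains a connected Lie group $H$ of isometries acting transitively. Then exactly one of the following holds.*

(I) *$G$ is obstructed.*

(II) *$\bar G$ is a finite-dimensional Lie group acting smoothly on $\mathbf M$, and $G$ has an anchor.*

*In case* (II) *there is a single estimator, satisfying* (2.1) *for every sample and every $g\in\bar G$, such that for all $s,L,c>0$,*

$$\sup_{f\in\mathcal F(s,L,c)}\mathbf E\|\hat f_N-f\|_1=O\big(N^{-s/(2s+m)}\big).\tag{2.3}$$

*If $G$ has a full anchor, the estimator can be chosen so that* (2.3) *also holds for $c=0$.*

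In particular, in case (II) every element of $G$ agrees almost everywhere with a diffeomorphism. For $c<1$ the rate (2.3) is minimax even without equivariance, by the usual lower bound applied in one chart [Bretagnolle and Huber (1979)].

On the classical sample spaces the groups can be listed. Möbius transformations are allowed to reverse orientation. On the circle, $\Gamma_n$ denotes the group of all lifts of Möbius transformations under the covering $\theta\mapsto n\theta$.

THEOREM 2.2 (Classification). *Suppose that $G$ contains the identity component of the standard isometry group of $\mathbf M$.*

(i) *On the sphere $S^m$, $m\ge2$, the group $G$ is unobstructed if and only if it is contained in the Möbius group or in the projective group $GL(m+1,\mathbb R)/\mathbb R_+$.*

(ii) *On $\mathbb{RP}^m$, $m\ge2$, it is unobstructed if and only if it is contained in $PGL(m+1,\mathbb R)$.*

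(iii) *On the circle, it is unobstructed if and only if it is contained in some $\Gamma_n$.*

(iv) *On $\mathbb R^m$, $m\ge2$, there is a nonvanishing equivariant estimator, consistent at every smooth positive density, if and only if $G$ is contained in the Möbius group or in $PGL(m+1,\mathbb R)$.*

*Each of the groups named has a full anchor.*

Part (ii) includes $SO(3)=\mathbb{RP}^3$ with its left and right translations. In part (iv) the transformations are defined almost everywhere on $\mathbb R^m$. That part shows that, for nonvanishing estimators, affine equivariance can be strengthened to projective equivariance and no further.

The next two theorems need no homogeneity.

THEOREM 2.3 ($L_1$ consistency). *For any $\mathbf M$ and $G$, the following are equivalent.*

(a) *There is a nonvanishing equivariant estimator that is consistent at every smooth positive density.*

(b) *$G$ is unobstructed and has a nonvanishing equivariant statistic.*

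(c) *$G$ has an anchor.*

(d) *$\bar G$ is locally compact and, for some $k$, the integral $\int_{\bar G}\rho_g(y_1)\cdots\rho_g(y_k)\,d_rg$ with respect to right Haar measure is finite for a nonnull set of $y$.*

*The estimator in* (a) *can then be chosen consistent at every almost everywhere positive density. If there is a full anchor, it can be chosen consistent at every density.*

THEOREM 2.4 (Consistency with derivatives). *Let $\mathbf M$ be a closed Riemannian manifold and $G$ a group of diffeomorphisms. There is an equivariant estimator with smooth values, consistent in every $C^r$ norm at every smooth positive density, if and only if* (II) *holds. In that case there is also an equivariant estimator satisfying* (2.3).

The nonvanishing condition cannot be omitted from Theorem 2.3; see Section 3.4. We do not know whether it can be omitted from Theorem 2.2(iv).

**3. The symmetry group of an estimator.** In this section we prove that the conditions of Section 2 are necessary.

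3.1. *The general facts.* We use two properties of $\mathfrak A$.

1. If $g_n\to g$, then $\mu^k(g_nB\,\triangle\,gB)\to0$ for every Borel set $B\subset\mathbf M^k$. Indeed, the induced operators on $L_1(\mu^k)$ converge on product functions, hence everywhere, and it suffices to compare their values at $1_B$ and at $1$. By approximation with countably valued maps, $\varphi\circ g_n\to\varphi\circ g$ in measure for every statistic $\varphi$.

2. Suppose that $\{g_nf\}$ and $\{g_n^{-1}f\}$ are relatively compact in $L_1$ for every smooth positive density $f$. Then $g_n$ has a convergent subsequence. Indeed, countably many such $f$ span a dense subspace. A diagonal argument gives strong limits of $g_n$ and $g_n^{-1}$. These are mutually inverse positive isometries, and so come from $\mathfrak A$ by (A1).

By property 1, a statistic equivariant under $G$ is equivariant under $\bar G$. Also, the return set of $A$ in $\bar G$ is open, so the return set in $G$ is dense in it. Thus $G$ and $\bar G$ have the same equivariant statistics and the same anchors. A closed group with an anchor is locally compact, because $R(A)$ is a neighbourhood of the identity.

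LEMMA 3.1. *Let $G$ be unobstructed, and let $\mathcal K\subset L_1$ be a compact set of almost everywhere positive functions. Then $\{g\in G:g\mathcal K\cap\mathcal K\ne\emptyset\}$ is relatively compact.*

PROOF. Let $g_np_n=q_n$ with $p_n,q_n\in\mathcal K$. Passing to a subsequence, we have $p_n\to p$ and $q_n\to q$ in $\mathcal K$. Hence $g_np\to q$ and $g_n^{-1}q\to p$.

Let $f$ be a smooth positive density and put $f_n=g_nf$. For every $K$,

$$f_n\le K\,g_np+g_n(f-Kp)_+ .$$

Since $p>0$ almost everywhere, the norm of the last term tends to $0$ as $K\to\infty$, uniformly in $n$. The convergent sequence $g_np$ is uniformly integrable, and therefore so is $f_n$. Thus for each $\eta>0$ there is $K_\eta$ with $\|(f_n-K_\eta)_+\|_1\le\eta$ for all $n$. It follows that

$$P_{f_n}^N(B)\le K_\eta^N\mu^N(B)+N\eta\tag{3.1}$$

for all $n$, all $N$ and all Borel sets $B\subset\mathbf M^N$.

Suppose that $\{f_n\}$ is not totally bounded. Along a subsequence its mutual distances then exceed some $2\varepsilon>0$. As $G$ is unobstructed, there is an equivariant statistic $\varphi$, of some size $N$, with

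$$a=P_f^N(\|\varphi-f\|_1\le\varepsilon)>0 .$$

The sets $B_n=\{\|\varphi-f_n\|_1\le\varepsilon\}$ are disjoint, so $\mu^N(B_n)\to0$. By equivariance, $P_{f_n}^N(B_n)=a$ for every $n$. This contradicts (3.1) when $\eta<a/N$.

So $\{g_nf\}$ is relatively compact. Exchanging $p$ and $q$ gives the same for $\{g_n^{-1}f\}$, and property 2 applies. □

LEMMA 3.2. *If $G$ is unobstructed and has a nonvanishing equivariant statistic $\varphi$, then $G$ has an anchor.*

PROOF. Let $N$ be the size of $\varphi$. The statistic $|\varphi|$ is equivariant. The almost everywhere positive functions form a Borel subset of $L_1$, because $p\mapsto\mu\{p>0\}$ is lower semicontinuous. The law of $|\varphi|$ charges this subset. By inner regularity it charges a compact part $\mathcal K$ of it.

Let $A=\{y:|\varphi(y)|\in\mathcal K\}$. If $\mu^N(A\cap gA)>0$, there is $y\in A$ with $gy\in A$ and $\varphi(gy)=g\varphi(y)$. Hence $g\mathcal K\cap\mathcal K\ne\emptyset$, and Lemma 3.1 shows that $R(A)$ is relatively compact. □

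3.2. *Specialization to homogeneous spaces.* On a closed homogeneous manifold the nonvanishing condition comes for free.

LEMMA 3.3. *Under the hypotheses of Theorem* 2.1*, an unobstructed group has a nonvanishing equivariant statistic.*

PROOF. Choose an equivariant statistic $\varphi_0$, of size $n$, which is within $1/2$ of the density $1$ with positive probability. Let $\pi_y=|\varphi_0(y)|/\|\varphi_0(y)\|_1$, with $\pi_y=0$ when $\varphi_0(y)=0$. Take a version $\pi(y,x)$ that is jointly measurable. For nonnegative $p\in L_1$ define

$$\mathcal B(p)=\int\pi_y\;p(y_1)\cdots p(y_n)\,d\mu^n(y).$$

The map $\mathcal B$ is continuous, and $\mathcal B(gp)=g\mathcal B(p)$ for $g\in G$.

Consider $u(x)=\mu^n\{y:\pi(y,x)>0\}$. Each $h\in H$ preserves $\mu$, so $u\circ h=u$ almost everywhere. Since $H$ is transitive, $u$ is almost everywhere equal to a constant $u_0$. This constant is positive because $\pi$ is not null.

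If $\mu\{p=0\}<u_0/n$, the product $p(y_1)\cdots p(y_n)$ vanishes on a set of measure less than $u_0$. Hence $\mathcal B(p)(x)>0$ for almost every $x$.

Now choose an equivariant statistic $\varphi_1$ with $\|\varphi_1-1\|_1<u_0/n$ on a nonnull set of samples. On that set $\mu\{\varphi_1=0\}<u_0/n$. Thus $\mathcal B(|\varphi_1|)$ is equivariant and nonvanishing. □

The next lemma turns local compactness into smoothness. Here $\mathbf M$ need not be closed.

LEMMA 3.4. *Let $G\subset\mathfrak A$ be closed and locally compact. Suppose that it contains a connected Lie group $H$ acting smoothly and transitively on $\mathbf M$. Then $G$ is a Lie group. Moreover, $\mathbf M$ embeds as an open conull subset of a connected homogeneous space $\widehat{\mathbf M}=G/S$, in such a way that the two actions of each $g\in G$ agree almost everywhere. If $\mathbf M$ is closed, then $\widehat{\mathbf M}=\mathbf M$.*

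PROOF. By (A2), the action of $G$ is realized on a standard Borel $G$-space $X$. The homomorphism $H\to G$ is continuous, so $X$ and $\mathbf M$ are two realizations of the action of $H$. The only nonempty $H$-invariant subset of $\mathbf M$ is $\mathbf M$ itself. The uniqueness statement in (A2) therefore gives an injective $H$-map $\iota:\mathbf M\to X$ with conull image.

This image lies in one $G$-orbit. So we may take $X=\widehat{\mathbf M}=G/S$ with $S$ closed. The map $\iota$ is continuous, being an orbit map of $H$. Its image is connected and conull, hence dense, so $\widehat{\mathbf M}$ is connected. The action of $G$ on $\widehat{\mathbf M}$ is effective.

Take $G'$ and $K_1\supset K_2\supset\cdots$ as in (A3). The open subgroup $G'$ contains $H$. Its orbits in $\widehat{\mathbf M}$ are open, so it is transitive. By Fubini's theorem we can choose $x\in\iota(\mathbf M)$ such that, for every $n$, we have $\kappa x\in\iota(\mathbf M)$ for Haar-almost every $\kappa\in K_n$. Put

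$$H_n=\{h\in H:\ hx\in K_nx\}.$$

Since $K_n$ is compact and normal in $G'$, the sets $H_n$ are closed subgroups. They decrease to the stabilizer $H_x$. Their Lie algebras eventually coincide, so for large $n$ the identity component of $H_n$ lies in $H_x$.

For such $n$ the set $H_nx=\iota(\mathbf M)\cap K_nx$ is countable. By the choice of $x$, it carries all of the invariant probability measure of $K_nx$. That measure therefore has an atom, and $K_nx$ is finite.

The finite sets $K_nx$ decrease to $\{x\}$, so some $K_n$ fixes $x$. Being normal in the transitive group $G'$, it fixes every point and is trivial. Hence $G'$, and with it $G$, is a Lie group.

Now $\iota$ is smooth, injective and of constant rank, and its image is not null. So it is an open embedding. If $\mathbf M$ is closed, the image is also closed and equals $\widehat{\mathbf M}$. □

3.3. *The classical sample spaces.* We prove the necessity of the conditions in Theorem 2.2 and exhibit the anchors.

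In each of the four cases, Lemmas 3.2–3.4 show that $\bar G$ is a Lie group acting transitively on a manifold $\widehat{\mathbf M}\supset\mathbf M$. The two manifolds coincide except possibly in (iv). Let $\mathfrak g$ be the Lie algebra of $\bar G$, regarded as an algebra of vector fields on $\widehat{\mathbf M}$.

*The circle.* The space $\mathfrak g$ is finite-dimensional and invariant under rotations. Its complexification is therefore spanned by fields $e_j=e^{ij\theta}\partial_\theta$, with $j$ in a finite symmetric set containing $0$. Since $[e_j,e_l]=i(l-j)e_{j+l}$, this set is $\{0\}$ or $\{-n,0,n\}$.

Every $\gamma\in G$ normalizes $\mathfrak g$. In the first case $\gamma$ has constant derivative, so $G\subset O(2)\subset\Gamma_1$. In the second case $\mathfrak g\cong\mathfrak{sl}(2,\mathbb R)$ is the Lie algebra of $\Gamma_n$, and all its automorphisms are induced by $\Gamma_n$. After composition with an element of $\Gamma_n$, the map $\gamma$ preserves $e_0$ and $e_n$. It is then a rotation through a multiple of $2\pi/n$, which belongs to $\Gamma_n$.

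*Dimension at least two.* Fix $x\in\mathbf M$ and an orthonormal frame at $x$. Let $\mathfrak l\subset\mathfrak{gl}(m)$ consist of the linear parts of those fields in $\mathfrak g$ that vanish at $x$. Then $\mathfrak l\supset\mathfrak{so}(m)$. As an $\mathfrak{so}(m)$-module, $\mathfrak{gl}(m)/\mathfrak{so}(m)$ is the sum of two inequivalent irreducible modules, the scalars and the trace-free symmetric matrices. This leaves two cases.

Suppose first that $\mathfrak l\subset\mathfrak{so}(m)\oplus\mathbb RI$. The stabilizer of $x$ in $\bar G$ normalizes $\mathfrak l\cap\mathfrak{sl}(m)=\mathfrak{so}(m)$, so it preserves the inner product at $x$ up to a factor. Hence $\widehat{\mathbf M}$ carries a $\bar G$-invariant conformal structure. By invariance under the isometries, this is the standard structure on $\mathbf M$.

Suppose next that $\mathfrak l\supset\mathfrak{sl}(m)$. By (A5), near each point $\mathfrak g$ preserves a flat projective structure. Two projective structures differ by a section of $S^2T^*\otimes T$, and $\mathfrak{so}(m)$ annihilates no nonzero tensor of this type. The local invariant structures are therefore unique. They glue to a structure on $\widehat{\mathbf M}$, which is preserved by $\bar G$ because $\bar G$ normalizes $\mathfrak g$. The same uniqueness, applied to the isometries, shows that it is the standard structure on $\mathbf M$.

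By (A6), this proves necessity in (i) and (ii). For (ii), note that a conformal map of $\mathbb{RP}^m$ lifts to a Möbius map commuting with the antipodal map, and is thus an isometry.

*Euclidean space.* Here $\widehat{\mathbf M}$ may be larger than $\mathbb R^m$.

Consider first the conformal case with $m=2$. The universal cover of $\widehat{\mathbf M}$ is a Riemann surface containing one copy of $\mathbb C$ for each deck transformation, and these copies are disjoint. By uniformization it is a domain in the Riemann sphere. An injective holomorphic map from $\mathbb C$ to the sphere is a Möbius map, so there is room for only one copy. Thus $\widehat{\mathbf M}$ is the plane or the sphere, and $G$ consists of Möbius maps.

In the remaining cases the invariant structure is flat on $\mathbf M$, hence on $\widehat{\mathbf M}$ by homogeneity. Let $X$ be the model space $S^m$ or $\mathbb{RP}^m$. Take a developing map from the universal cover of $\widehat{\mathbf M}$ to $X$ that is the standard inclusion on one lift of $\mathbb R^m$.

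The infinitesimal Euclidean motions belong to $\mathfrak g$, so they are defined on all of $\widehat{\mathbf M}$. By (A6) their lifts correspond, under the developing map, to the standard fields on $X$. Deck transformations preserve the lifts. Each holonomy element therefore preserves the standard fields. Because it preserves the translation fields, it is a translation of $\mathbb R^m$. Because it also preserves the rotation fields, it is the identity.

Thus the developing map descends to a map $d:\widehat{\mathbf M}\to X$ that restricts to the inclusion of $\mathbb R^m$. For $\gamma\in G$ we have $d\circ\gamma=\tilde\gamma\circ d$, where $\tilde\gamma$ is a Möbius map in the conformal case and a projective map in the projective case. So $\gamma=\tilde\gamma$ on the conull set $\mathbb R^m\cap\gamma^{-1}\mathbb R^m$. This proves necessity in (iv).

*Anchors.* For the Möbius group consider triples of distinct points. For $\Gamma_n$ consider triples with distinct images under $\theta\mapsto n\theta$. For the projective groups consider $(m+2)$-tuples in general position. In case (iv) we take these tuples in $S^m$ or $\mathbb{RP}^m$, in which $\mathbb R^m$ is conull.

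In each case the tuples form a conull set, which is a finite union of open orbits with compact stabilizers. The action on this set is therefore proper. Any relatively compact open subset that meets each orbit is a full anchor.

3.4. *A remark on nonhomogeneous manifolds.* Without homogeneity, Lemmas 3.3 and 3.4 both fail.

For the first, divide the circle, up to a null set, into infinitely many open arcs, and identify each arc with $\mathbb R$. Let $G$ translate the arcs independently. The kernel estimator computed within each arc is equivariant, and with the usual bandwidths it is consistent at every density. But $G$ has no anchor. Indeed, every nonnull set of tuples has a nonnull part that uses only finitely many arcs, and this part is fixed by the translations of another arc.

For the second, conjugate the rotation group of the circle by a suitable nonsmooth transformation. The result is compact, but does not consist of diffeomorphisms.

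For groups of diffeomorphisms, consistency of the derivatives can replace homogeneity.

LEMMA 3.5. *If an estimator as in Theorem* 2.4 *exists, then* (II) *holds.*

PROOF. The estimator is nonvanishing, so $G$ has an anchor by Lemma 3.2, and $\bar G$ is locally compact.

Choose smooth positive densities $f_0,\dots,f_l$ such that $\Phi=(f_1/f_0,\dots,f_l/f_0)$ embeds $\mathbf M$ in $\mathbb R^l$. Let $g_n\in G$ tend to the identity in $\mathfrak A$. Fix $r\ge1$ and a small $\varepsilon>0$. For some $N$, each of the sets $E_i=\{\|\hat f_N-f_i\|_{C^r}<\varepsilon\}$ is nonnull. By property 1, so is $E_i\cap g_n^{-1}E_i$ for all large $n$.

Hence there are smooth functions $p_i,q_i$, within $\varepsilon$ of $f_i$ in $C^r$, with $g_np_i=q_i$. The Jacobians cancel in ratios. So the maps $\Phi_p=(p_i/p_0)_i$ and $\Phi_q=(q_i/q_0)_i$ satisfy $\Phi_q\circ g_n=\Phi_p$.

Let $\tau$ be a smooth map from a neighbourhood of $\Phi(\mathbf M)$ to $\mathbf M$ with $\tau\circ\Phi=\mathrm{id}$. Then $\tau\circ\Phi_p$ and $\tau\circ\Phi_q$ are diffeomorphisms, arbitrarily $C^r$-close to the identity when $\varepsilon$ is small. The same is true of $g_n=(\tau\circ\Phi_q)^{-1}\circ(\tau\circ\Phi_p)$.

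Thus the inclusion of $G$ in the Polish group $\mathrm{Diff}(\mathbf M)$ is continuous for the topology of $\mathfrak A$, and it extends continuously to $\bar G$. The extension is the identity on $\bar G$, since $\mathrm{Diff}(\mathbf M)\to\mathfrak A$ is continuous. So $\bar G$ is a locally compact group of diffeomorphisms, and (A4) applies. □

3.5. *Other geometric structures.* Lemma 3.1 with $\mathcal K=\{1\}$ shows that a group preserving $\mu$ is obstructed unless $\bar G$ is compact. This gives several negative answers.

A volume form on a closed manifold of dimension at least two does not suffice for consistent estimation, and neither does a symplectic form. In suitable coordinates both are preserved by twist maps that rotate $x$ through the angle $t\chi(|x|^2)$, where $\chi$ has small support. As $t\to\infty$, these maps send suitable nonzero functions weakly to zero. So they do not lie in a compact set.

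Finite dimension does not suffice either. The map $(x,y)\mapsto(2x+y,x+y)$ of the torus preserves area and has infinite orbits on characters. The cyclic group that it generates is therefore obstructed. This map also preserves the flat connection and the Lorentz metric $dx^2-dx\,dy-dy^2$.

In contrast, the conformal group of any closed Riemannian manifold of dimension at least two satisfies (II) and has a full anchor. By Lelong-Ferrand (1971) and Obata (1971), and by uniformization when $m=2$, this group is either compact or the Möbius group of the sphere. For a compact group, $\mathbf M$ itself is a full anchor.

**4. The equivariant Fourier estimate.** Let $A\subset\mathbf M^k$ be an anchor. We may assume that $G$ is closed, and hence locally compact. By (A2) we may realize its action as a Borel action, defined everywhere. Under (II) we use the given smooth action. Let $dg$ be left Haar measure and let $C$ be the closure of $R(A)$.

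4.1. *The weights determined by $k$ observations.* By Fubini's theorem, almost every $y\in A$ has the property that $1_A(g^{-1}y)=0$ for almost every $g\notin C$. Delete the other points from $A$, and put

$$w(y)=\int_G1_A(g^{-1}y)\,dg,\qquad D=\{w>0\}.$$

The function $w$ is invariant. If $\gamma^{-1}y\in A$, the integrand vanishes almost everywhere outside $\gamma C$. Hence $w$ is bounded everywhere by the Haar measure $|C|$ of $C$.

For $A'=A\setminus D$ we have

$$\int_G\mu^k(A'\cap gA')\,dg\le\int_{A'}w\,d\mu^k=0 .$$

The integrand on the left is continuous, so $A'$ is null. Thus $D$ is nonnull, and it is conull if the anchor is full.

CONCLUSION. For $y$ in the invariant set $D$, the probability measures

$$\nu_y(dg)=w(y)^{-1}\,1_A(g^{-1}y)\,dg$$

have compact support and satisfy $\nu_{\gamma y}=\gamma\nu_y$ for all $\gamma\in G$.

REMARK. Under (II), let $\mathbf g$ be any Riemannian metric. Then $\mathbf g_y=\int g_*\mathbf g\;\nu_y(dg)$ is a smooth metric, and $\mathbf g_{\gamma y}=\gamma_*\mathbf g_y$. This is the metric, determined by the observations, that was announced in the Introduction.

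4.2. *The error of an averaged estimate.* Let $\delta$ be a statistic of size $n$ whose values are densities. It need not be equivariant. Write $r(\delta,f)=\mathbf E_f\|\delta-f\|_1$. For $y\in D$ and $z\in\mathbf M^n$ define

$$\delta^y(z)=\int_G g\,\delta(g^{-1}z)\;\nu_y(dg).\tag{4.1}$$

Then $\delta^{\gamma y}(\gamma z)=\gamma\delta^y(z)$. If $Z$ has law $P_f^n$, then $g^{-1}Z$ has law $P^n_{g^{-1}f}$. Since the action on $L_1$ is isometric,

$$\mathbf E\|\delta^y(Z)-f\|_1\le\int_G r(\delta,g^{-1}f)\;\nu_y(dg).\tag{4.2}$$

Take nested finite partitions that generate the Borel sets modulo null sets, the $n$th having $o(n)$ cells, all nonnull. Let $\delta_n$ be the histogram, mixed with the density $1$ with weight $1/n$. It is positive. By martingale convergence and the usual variance bound, $r(\delta_n,f)\to0$ for every density $f$.

Cut the first half of the sample into blocks of $k$ observations, and let $Z$ be the second half, of size $n$. Let $y$ be the first block that lies in $D$, and put $\hat f_N=\delta_n^y(Z)$. If there is no such block, put $\hat f_N=0$. This estimator is equivariant and nonvanishing.

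Suppose that $P_f^k(D)>0$. A block in $D$ is then found with probability tending to one. Given that it is found, its law is $P_f^k(\,\cdot\mid D)$. Since $r\le2$, inequality (4.2) and dominated convergence give the following.

CONCLUSION. The estimator $\hat f_N$ is consistent at every density $f$ with $P_f^k(D)>0$. This includes all almost everywhere positive densities, and all densities if the anchor is full.

4.3. *The rate of convergence.* Now let $\mathbf M$ be closed and assume (II). Let $\delta_T$ be the positive part of $f_T^*$, divided by its integral. Because $\int f_T^*\,d\mu=1$, we have

$$\|\delta_T-f\|_1=2\int(\delta_T-f)_+\,d\mu\le2\int(f_T^*-f)_+\,d\mu=\|f_T^*-f\|_1 .$$

With this choice, the integrand in (4.1) is the corrected Fourier estimate for the metric $g_*\mathbf g$, where $\mathbf g$ is the given metric.

A single block may lead to very distorted metrics, so we let many blocks compete. Split the sample into three parts whose sizes differ by at most one, and cut the first part into blocks of length $k$. For each block $y\in D$ and each power of two $T\in[1,N^2]$, compute $\delta_T^y$ from the second part. This gives $O(N\log N)$ continuous densities. Select one of them by the rule (A7), applied to the third part. Break ties by the position of the block and then by $T$. If no block lies in $D$, put $\hat f_N=0$.

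Applying $\gamma\in G$ to the sample applies $\gamma$ to every candidate and to every set used in (A7). The masses and empirical frequencies of these sets do not change. Hence the estimator is equivariant at every sample.

Let $C_1\subset C_2\subset\cdots$ be compact sets whose interiors exhaust $G$. The sets $D_j=\{y\in D:\nu_y(C_j)=1\}$ increase to $D$. Given $s,L,c$, we can fix $j$ and $a>0$ such that

$$P_f^k(D_j)\ge a\qquad\text{for all }f\in\mathcal F(s,L,c).$$

For $c>0$ this follows from $P_f^k(D_j)\ge c^k\mu^k(D_j)$. For a full anchor and $c=0$ it follows from

$$1-P_f^k(D_j)\le\|f\|_2^k\,\big(1-\mu^k(D_j)\big)^{1/2},$$

since $\|f\|_2$ is bounded on the class. Consequently, the probability that no block lies in $D_j$ is exponentially small in $N$, uniformly on the class.

The action is smooth and $C_j$ is compact. So the operators $f\mapsto g^{-1}f$, for $g\in C_j$, are uniformly bounded on the Sobolev space of order $s$. Take $T$ within a factor of two of $N^{2/(2s+m)}$. By (2.2) and (4.2), for every $y\in D_j$,

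$$\mathbf E\|\delta_T^y-f\|_1=O\big(N^{-s/(2s+m)}\big),$$

uniformly in $y$ and $f$. Selection multiplies this bound by three and adds $O((\log N/N)^{1/2})$, which is of smaller order. The loss never exceeds $2$.

CONCLUSION. Under (II), the estimator satisfies (2.3) for all $s,L,c>0$, and also for $c=0$ if the anchor is full.

4.4. *Bounds for the derivatives.* Still assuming (II), use the construction of Section 4.2 with $\delta_n=f_T^*$ and $T=1+\log n$. Its values are smooth, because $\nu_y$ has compact support. Splitting the expansion at $T$, as in (2.2), gives for smooth $f$ and $t>0$,

$$\mathbf E\|f_T^*-f\|_t^2\le C_{\mathbf M}\,T^{t+m/2}/n+\|f\|_{t+1}^2\,T^{-1}.$$

The right side tends to zero. This remains true, uniformly for $g$ in a compact set, when $f$ is replaced by $g^{-1}f$.

Take $t>r+m/2$. By Sobolev's lemma and the uniform boundedness of compact subsets of $G$ on $C^r$, we get $\mathbf E\|\delta_n^y(Z)-f\|_{C^r}\to0$ for each $y\in D$. Conditioning on the first block in $D$ shows that the estimator is consistent in every $C^r$ norm at every smooth positive density.

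4.5. *Proofs of the theorems.* In Theorem 2.3, (a) clearly implies (b). Lemma 3.2 shows that (b) implies (c). Section 4.2 shows that (c) implies (a) and gives the last two assertions. Condition (d) is treated in Section 5.

For Theorem 2.1, suppose that $G$ is unobstructed. By Lemmas 3.3 and 3.2 it has an anchor. So $\bar G$ is locally compact, and Lemma 3.4 gives (II). Conversely, under (II), Section 4.3 gives (2.3), which excludes (I).

The necessity in Theorem 2.2 and the existence of full anchors were proved in Section 3.3. Sufficiency follows from Theorem 2.3, since an estimator equivariant under a group is equivariant under its subgroups.

Theorem 2.4 follows from Lemma 3.5 and Sections 4.3 and 4.4. □

**5. Comparison to a method based on the Haar prior.** Consider the parametric family $\{g_*\mu:g\in\bar G\}$ with right Haar measure as a formal prior. The normalizing constant of the posterior is

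$$\Lambda(y)=\int_{\bar G}\rho_g(y_1)\cdots\rho_g(y_k)\,d_rg,$$

where $\rho_g(x)$ is chosen jointly measurable. Condition (d) of Theorem 2.3 says that this posterior is proper with positive probability.

Suppose that $A$ is an anchor, prepared as in Section 4.1. Let $d_rg$ be the image of $dg$ under inversion. Then

$$\int_A\Lambda\,d\mu^k=\int_{\bar G}\mu^k(g^{-1}A)\,d_rg=\int w\,d\mu^k\le|C| .$$

So $\Lambda$ is finite almost everywhere on $A$, and (c) implies (d).

Conversely, assume (d). Put $D=\{0<\Lambda<\infty\}$, which is nonnull, and let $\nu_y$ be the posterior for $y\in D$. For fixed $\gamma$ we have

$$\rho_{\gamma g}(\gamma x)=\rho_g(x)\,\rho_\gamma(\gamma x)$$

for almost every $(g,x)$. Moreover, left translation by $\gamma$ multiplies $d_rg$ by a constant. It follows that $D$ is invariant and that $\nu_{\gamma y}=\gamma\nu_y$, both up to null sets. The argument of Section 4.2 did not use compactness of the supports, so it applies to these weights and gives (a). This completes the proof of Theorem 2.3. □

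CONCLUSION. Consistent equivariant estimation by a nonvanishing estimator is possible exactly when $\bar G$ is locally compact and the Haar posterior of its parametric family is proper, with positive probability, for some sample size.

REMARK. Amenability, which is the hypothesis of the Hunt–Stein theorem, plays no part in this criterion. The cyclic group of Section 3.5 is amenable and obstructed. The Möbius and projective groups of the sphere are not amenable, and they admit estimators with the optimal rate.

## APPENDIX

**The theorems quoted.**

(A1) The positive surjective linear isometries of $L_1(\mu)$ are exactly the maps $f\mapsto gf$ with $g\in\mathfrak A$ [Lamperti (1958)].

(A2) Let $G$ be locally compact and second countable, with a continuous homomorphism to $\mathfrak A$. Then $(\mathbf M,\mu)$ is isomorphic, modulo null sets, to a standard Borel $G$-space with a quasi-invariant measure, and the two actions of each $g$ correspond. For two such $G$-spaces, the resulting isomorphism is induced by a Borel $G$-isomorphism between invariant conull subsets. In a standard Borel $G$-space, stabilizers are closed and each orbit is Borel isomorphic to a space $G/S$. Such a space has a unique invariant measure class, and this class has full support. See Mackey (1962) and Zimmer (1984), Chapter 2 and Appendix B.

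(A3) A second countable locally compact group has an open subgroup $G'$ with compact normal subgroups $K_1\supset K_2\supset\cdots$, such that $\bigcap K_n$ is trivial and each $G'/K_n$ is a Lie group. This is the Gleason–Yamabe theorem; see Montgomery and Zippin (1955), Chapter IV.

(A4) A locally compact group acting continuously and effectively by smooth diffeomorphisms on a connected manifold is a Lie group, and the action is smooth. See Bochner and Montgomery (1946) and Montgomery and Zippin (1955), Chapter V.

(A5) Let $\mathfrak g$ be a finite-dimensional transitive Lie algebra of analytic vector fields in dimension $m\ge2$, whose linear isotropy algebra contains $\mathfrak{sl}(m)$. Then, in suitable local coordinates, $\mathfrak g$ is the projective, the affine or the special affine algebra [Lie and Engel (1888), Chapter 29].

(A6) Conformal maps between connected open subsets of $S^m$, $m\ge3$, are restrictions of unique Möbius maps. The same holds for projective maps between connected open subsets of $\mathbb{RP}^m$, $m\ge2$, with $PGL(m+1,\mathbb R)$ in place of the Möbius group. The analogous statements hold for vector fields. Consequently, flat structures of these kinds have developing maps. Conformal diffeomorphisms of $S^2$ are Möbius maps. See Kobayashi (1972), Chapter IV.

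(A7) Let $f_1,\dots,f_J$ be densities, and let $P_n$ be the empirical measure of $n$ observations from $f$. Select the $f_i$ that minimizes the maximum of $|\int_Bf_i\,d\mu-P_n(B)|$ over the sets $B=\{f_j>f_l\}$. Its expected $L_1$ error is at most $3\min_i\|f_i-f\|_1+C_0(\log(2J)/n)^{1/2}$, where $C_0$ is an absolute constant. See Yatracos (1985) and Devroye and Lugosi (2001), Chapter 6.
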